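\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\numberwithin{equation}{section}

\title{Bias reduction without singular fits in elliptical\\ mixed-effects and errors-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximum likelihood estimates of random-effects covariance matrices are often singular, and Firth's bias-reducing equations for these matrices may have no admissible solution. We study bias reduction for the symmetric square root of the matrix. Consider a linear mixed-effects model with $n$ independent clusters, $p$ fixed effects, and $r$ random effects whose design has full rank in every cluster. We prove that Firth's equations almost surely have a finite, positive definite solution in two settings: normal errors with $n>p+r/2$, and regular elliptical errors with equal cluster sizes and $n$ above a threshold that does not depend on the design matrices. An unknown error scale requires more than $p$ within-cluster degrees of freedom. Crossed and nested normal variance components are treated under a rank condition. For the errors-in-variables model with known error matrices, we find the sharp sample size threshold under normality. If these matrices are bounded above and below, a suitably chosen solution has bias $O(n^{-2})$ as a true expectation, for normal errors and for Student $t$ errors with a finite mean. The existence theorem is false for the covariance, Cholesky and log-Cholesky parameterizations.
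\end{abstract}

\section{Introduction}\label{introduction}

The maximum likelihood estimator (MLE) in a regular model has a bias of order $n^{-1}$, and two analytical devices are commonly used to remove it. Bias correction subtracts an estimate of the term found by Cox and Snell (1968). Bias reduction, due to Firth (1993), shifts the score function and solves the shifted equation. Patriota and Lemonte (2009) computed the Cox--Snell term for a general multivariate normal model. Melo, Ferrari and Patriota (2018) obtained both estimators for its elliptical version, which contains mixed-effects and errors-in-variables models.

These methods are intended for small samples, where one must first ask whether there is an estimate at all. The MLE of a random-effects or latent covariance matrix is singular with positive probability. A correction derived at an interior point then loses its justification, and it may be undefined. Melo et al. (2018) point out that Firth's method does not require a finite MLE. Whether Firth's equations have a solution in their models is a separate question, which they do not address.

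For binary responses, a positive answer is one of the main reasons for using the method. Bias reduction gives finite estimates in logistic regression even under separation; see Heinze and Schemper (2002), Kosmidis and Firth (2021) and Ogawa and Tomo (2023). The proofs use the fact that the estimate maximizes a penalized likelihood.

For variance components the picture has been different. On the variance scale, bias reduction gives restricted maximum likelihood (REML), which also produces boundary estimates; see Kosmidis et al. (2017) for meta-regression, and Kyriakou et al. (2019) for median bias reduction. Boundary estimates are therefore avoided by adding a penalty chosen for that purpose. Li and Lahiri (2010) and Chung et al. (2013) do this for a scalar variance, Chung et al. (2015) for a matrix, and Sterzinger and Kosmidis (2023) use a penalty that vanishes as the sample grows. In errors-in-variables models, finite moments are likewise obtained by special modifications (Fuller 1987, Section 2.5). We know of no earlier theorem that guarantees a positive definite solution of Firth's own equations for an unstructured random-effects matrix in an unbalanced design.

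The goal of this paper is to prove such a theorem. No additional penalty is needed, provided that the bias is reduced for the symmetric square root of the matrix, which is the multivariate standard deviation. The main result covers linear mixed-effects models with independent clusters, random-effects designs of full rank and an arbitrary fixed-effects design. The errors may be normal or, for equal cluster sizes, follow a regular elliptical distribution. The required sample size depends only on the dimensions and the error distribution. The modified score is in general not a gradient, so the proof uses topological degree in place of maximization. The choice of square root matters, since the statement is false for the Cholesky factor.

Section \ref{general} recalls the two methods and the effect of a change of parameter. Section \ref{model} contains the model and the main theorem. Section \ref{special} treats crossed and nested variance components and the errors-in-variables model. Section \ref{other} shows that four usual parameterizations fail, and Section \ref{conclusion} lists what remains open. The proofs are in the Appendix.

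\section{Bias correction and bias reduction}\label{general}

Let $f$ be the density of the sample, $\ell=\log f$, $U(\theta)$ the score, $K(\theta)$ the Fisher information, and $\kappa^{a,b}$ the elements of $K(\theta)^{-1}$. Write $B(\theta)$ for the Cox--Snell bias of the MLE $\widehat\theta$. The bias-corrected estimator is $\widehat\theta-B(\widehat\theta)$. A bias-reduced estimate $\widehat\theta_{BR}$ is a solution, or \emph{root}, of
\[
U^*(\theta)=U(\theta)-K(\theta)B(\theta)=0 .
\]
By the Bartlett identities (Firth 1993; Kosmidis and Firth 2009), the $j$th element of the adjustment $-KB$ is
\begin{equation}\label{adj}
\frac12\sum_{a,b}\kappa^{a,b}\,\E\Big(\frac{U_j}{f}\,\frac{\partial^2 f}{\partial\theta_a\partial\theta_b}\Big).
\end{equation}
We take (\ref{adj}) as its definition.

Bias reduction depends on the parameterization. Let $\phi=\phi(\theta)$ be another parameter, with information $K_\phi$ and its own modified score $U^*_\phi$. The chain rule in (\ref{adj}) shows that $U^*(\theta)=0$ if and only if
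\begin{equation}\label{change}
U^*_\phi+K_\phi\,d=0,\qquad\mbox{where}\quad d=\frac12\sum_{a,b}\kappa^{a,b}\frac{\partial^2\phi}{\partial\theta_a\partial\theta_b}.
\end{equation}
Our results come from the behavior of $d$ near the boundary of the parameter space and at infinity.

\section{Model and main results}\label{model}

Let $Y_1,\ldots,Y_n$ be independent, with $Y_i\sim El_{q_i}(\mu_i,\Sigma_i,g)$. Thus $Y_i$ has density $|\Sigma_i|^{-1/2}g(u_i)$, where $z_i=y_i-\mu_i$ and $u_i=z_i^\top\Sigma_i^{-1}z_i$. Put $v(u)=-2g'(u)/g(u)$ and $v_i=v(u_i)$. We consider the linear mixed-effects model
\begin{equation}\label{main}
\mu_i=X_i\beta,\qquad \Sigma_i=Z_i\Omega Z_i^\top+\sigma^2R_i .
\end{equation}
Here $\beta\in\mathbb R^p$ with $p\ge1$, and the matrix $X$ obtained by stacking the $X_i$ has rank $p$. Each $Z_i$ is $q_i\times r$ and has rank $r$. Each $R_i$ is known and positive definite, and $\Omega$ is an unstructured positive definite matrix. The scale $\sigma$ is either unknown or known, and in the latter case we set $\sigma=1$.

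Let $N=\sum q_i$ and $T_i=(Z_i^\top R_i^{-1}Z_i)^{-1}$. Choose $t_-,t_+>0$ such that $t_-I\preceq T_i\preceq t_+I$ for all $i$. We assume one of the following.

\begin{itemize}
\item[(G)] The errors are normal. The dimensions $q_i$ may differ.
\item[(E)] All $q_i$ equal $q$. The generator $g$ is positive, nonincreasing and twice continuously differentiable on $(0,\infty)$, and $x\mapsto g(|x|^2)$ is continuously differentiable on $\mathbb R^q$. The expectations defining $K$ and (\ref{adj}) converge absolutely for an observation with unrestricted location and scale. Finally, $\lim_{u\to\infty}uv(u)\in(q,\infty]$, and $g$ is definable in the real exponential field.
\end{itemize}

\noindent Definability holds for every function composed of arithmetic operations, real powers, exponentials and logarithms. Hence (E) includes the Student $t$, Cauchy and contaminated normal distributions, and the power exponential distribution with shape parameter above $1/2$.

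We reduce the bias of
\[
\theta=(\beta,\Lambda,\sigma),\qquad \Lambda=\Omega^{1/2}\ \mbox{symmetric and positive definite},\quad \sigma>0,
\]
omitting $\sigma$ when it is known. Let $\Theta$ be this open parameter space.

To apply (\ref{change}), take $\phi=(\beta,\eta)$ with $\eta=(\Omega,\sigma^2)$. Let $\delta=(\delta_\Omega,\delta_\sigma)$ be an auxiliary random element with mean zero whose covariance is the inverse information for $\eta$. Then $d$ has no $\beta$ component, and its other components are
\begin{equation}\label{drift}
d_\Omega=\E(\Delta^2),\qquad d_\sigma=\frac{\E(\delta_\sigma^2)}{4\sigma^2},\qquad\mbox{where}\quad\Lambda\Delta+\Delta\Lambda=\delta_\Omega .
\end{equation}

Under normality the equations are simple. Let $\Sigma=\Sigma(\eta)$ be the covariance matrix of the stacked sample, $\Sigma(h)$ its derivative in a direction $h$ of $\eta$, and $J=X^\top\Sigma^{-1}X$. By Lemma A.1, $\beta$ is the generalized least squares estimate and, with $z=y-X\beta$,
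\begin{equation}\label{normal}
\tr\big[\Sigma^{-1}\Sigma(h)\Sigma^{-1}\{zz^\top+XJ^{-1}X^\top+\Sigma(d)-\Sigma\}\big]=0\quad\mbox{for all }h .
\end{equation}
These are the REML equations with the extra term $\Sigma(d)$. We now state the main result.

\head{Theorem 3.1.} In model (\ref{main}), assume either
\begin{itemize}
\item[(i)] condition (G), $n>p+r/2$ and, if $\sigma$ is unknown, $N-nr>p$; or
\item[(ii)] condition (E), $n\ge n_0$ and, if $\sigma$ is unknown, $q>r$. Here $n_0$ is a constant that depends only on $p$, $q$ and $g$.
\end{itemize}
Then the set of roots of $U^*$ in $\Theta$ is nonempty and compact. This holds for every sample if $\sigma$ is known, and for every sample outside a finite union of proper linear subspaces of $\mathbb R^N$ if $\sigma$ is unknown. Moreover, every root satisfies
\begin{equation}\label{floor}
\lambda_{\min}(\Omega)\ \ge\ \frac{c_0\,t_-^2}{n\,t_+}\,\sigma^2 ,
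\end{equation}
where $c_0=1/(2\sqrt r)$ in case (i) and $c_0=c_0(p,q,g)>0$ in case (ii).

\head{Proof:} See the Appendix.
\medskip

The exceptional samples are those in which the fixed and random effects fit all clusters exactly, in case (i), or some $p+1$ clusters exactly, in case (ii). For every other sample there is a bias-reduced fit with no zero variance and no correlation equal to $\pm1$. Its information matrix is nonsingular. The bound (\ref{floor}) on $\Omega/\sigma^2$ does not depend on the responses.

When $r=1$, $\sigma$ is known and the errors are normal, the roots are the stationary points of the restricted log-likelihood plus $\frac14\log\Omega$. This penalty is of the kind studied by Li and Lahiri (2010) and Chung et al. (2013), and existence is elementary. For $r\ge2$ there is in general no penalized likelihood, as Section 4.2 shows.

The term $d_\Omega$ is nonnegative definite and becomes infinite at singular matrices, so it repels the estimate from the boundary. The difficulty is to show that it does not push the estimate to infinity. Near the boundary the adjustment can be of order $n$, as large as the score, and the repulsion acting on a small eigenvalue can be transferred to a large one. Lemma A.2 shows that for the symmetric root this transfer is too weak to overcome the likelihood.

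\section{Special models}\label{special}

We consider two further members of the general family of Melo et al. (2018). The first has no independent clusters. The second is a case of (\ref{main}) in which more can be proved.

\subsection{Crossed and nested variance components}

Let
\[
Y\sim N_N\Big(X\beta,\ \sum_{k=1}^L\sigma_k^2Z_kZ_k^\top\Big),\qquad Z_L=I_N,\quad \rank(X)=p,
\]
where $\beta\in\mathbb R^p$ and $Z_1,\ldots,Z_{L-1}$ are arbitrary. Define the sequential degrees of freedom $m_k=\rank(Z_1,\ldots,Z_k)-\rank(Z_1,\ldots,Z_{k-1})$.

\head{Theorem 4.1.} Suppose that $m_k>p$ for $k=1,\ldots,L$. For every $y$ outside the column space of $(X,Z_1,\ldots,Z_{L-1})$, and hence almost surely, Firth's equations for $(\beta,\sigma_1,\ldots,\sigma_L)$ have a root with $0<\sigma_k<\infty$ for all $k$.

\head{Proof:} See the Appendix.

\subsection{Errors-in-variables model}

Suppose that a latent covariate $x_i$, with location $\mu_x$ and scale $\Sigma_x$, and a latent response $\beta_0+\beta_1x_i+e_i$, with equation error of scale $\Sigma_e$, are both measured with errors of known scale. Listing the covariate first, the observations follow
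\begin{equation}\label{eiv}
Y_i\stackrel{ind}{\sim}El_r(\mu,\Omega+T_i,g),\quad
\mu=\begin{pmatrix}\mu_x\\ \beta_0+\beta_1\mu_x\end{pmatrix},\quad
\Omega=\begin{pmatrix}\Sigma_x&\Sigma_x\beta_1^\top\\ \beta_1\Sigma_x&\beta_1\Sigma_x\beta_1^\top+\Sigma_e\end{pmatrix},
\end{equation}
with known positive definite $T_i$; see Melo et al. (2018, Section 4.3). This is also the model of multivariate random-effects meta-analysis. It is the case $X_i=Z_i=I_r$, $R_i=T_i$, $\sigma=1$ of (\ref{main}), and we take $\theta=(\mu,\Omega^{1/2})$.

For normal errors and $T_i=I$, let $S=n^{-1}\sum(y_i-\bar y)(y_i-\bar y)^\top$. Equation (\ref{normal}) becomes
\begin{equation}\label{balanced}
\frac{n-1}{n}(I+\Omega)-d_\Omega=S .
\end{equation}
In an eigenbasis of $\Omega$, with eigenvalues $\lambda_j$, the matrix $d_\Omega$ is diagonal and
\begin{equation}\label{dbal}
d_{jj}=\frac{1+\lambda_j}{n}\sum_{l=1}^r\frac{(1+1_{\{l=j\}})(1+\lambda_l)}{(\sqrt{\lambda_j}+\sqrt{\lambda_l})^2}.
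\end{equation}
The term added to the REML score for $\lambda_j$ is $nd_{jj}/\{2(1+\lambda_j)^2\}$. For $r\ge2$ its cross-derivatives are not symmetric, as one sees by letting one eigenvalue tend to zero. Hence $U^*$ is not a gradient even in this case.

\head{Theorem 4.2.} Consider (\ref{eiv}) with normal errors. If $n>(r+5)/4$, there is a root in $\Theta$ for every sample and all $T_1,\ldots,T_n$. If $n\le(r+5)/4$ and $T_i=I$, there is no root in $\Theta$ for any sample.

\head{Proof:} See the Appendix.
\medskip

With one response and one covariate, two observations are therefore enough. The bias that Firth's method removes is defined by a formal expansion. The next theorem turns the expansion into a statement about expectations. It also shows that, under normality, the repulsion from the boundary does not spoil the rate of convergence when the true matrix is singular.

\head{Theorem 4.3.} Consider (\ref{eiv}) with normal errors, or with Student $t$ errors having $\nu>1$ degrees of freedom. Suppose that $t_-$ and $t_+$ do not depend on $n$. There are constants $n_1$ and $C$, depending only on $r$, $g$, $t_-$ and $t_+$, such that roots exist for every sample when $n\ge n_1$, and the following hold.
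\begin{itemize}
\item[(a)] Every root satisfies $|\widehat\mu|+\|\widehat\Omega\|^{1/2}\le C(1+\max_i|y_i|)$ and $\|\widehat\Omega^{-1}\|\le Cn$.
\item[(b)] For normal errors, any measurable choice of root and every $k\ge1$,
\[
\E\big(|\widehat\mu-\mu|+\|\widehat\Omega-\Omega\|\big)^k=O(n^{-k/2}),
\]
uniformly in $\mu$ and over bounded sets of nonnegative definite $\Omega$, singular matrices included.
\item[(c)] At every $\theta\in\Theta$, $\E(\widehat\theta_{BR})-\theta=O(n^{-2})$. For normal errors, $\widehat\theta_{BR}$ may be any measurable choice of root. For Student $t$ errors it is a root nearest to a preliminary estimator $\theta^*$ such that $P(|\theta^*-\theta|>\epsilon)=O(n^{-k})$ for all $\epsilon,k>0$.
\end{itemize}

\head{Proof:} See the Appendix.
\medskip

To obtain such a $\theta^*$, consider each coordinate of the $Y_i$ and each sum of two coordinates. Match its sample median and interquartile range to those of the average of its $n$ distributions. Hoeffding's inequality gives the required bound. The structural parameters are covered by the following consequence.

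\head{Corollary 4.1.} In the setting of Theorem 4.3, let $n\ge n_1$. The slope estimator $\widehat\beta_1=\widehat\Omega_{21}\widehat\Omega_{11}^{-1}$ has finite moments of all orders for normal errors, and of all orders below $\nu$ for Student $t$ errors. For normal errors, let $\psi(\theta)$ be any element of $\beta_0$, $\beta_1$, $\Sigma_x$ or $\Sigma_e$, with Hessian $\psi''$. Then $\psi-\frac12\tr(\psi''K^{-1})$, evaluated at $\widehat\theta_{BR}$, has finite moments of all orders and bias $O(n^{-2})$ at every $\theta\in\Theta$.

\head{Proof:} See the Appendix.

\section{Other parameterizations}\label{other}

Covariance matrices are usually parameterized by their elements, by the Cholesky factor, or by the Cholesky factor with its diagonal on the logarithmic scale (Pinheiro and Bates 1996). Melo et al. (2018) use the structural parameters in (\ref{eiv}). Theorem 3.1 is false for all four choices, however large $n$ is.

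\head{Theorem 5.1.} Consider (\ref{eiv}) with normal errors, $r=2$, $T_i=I$ and $n\ge4$. Firth's equations have no root with $\Omega$ positive definite
\begin{itemize}
\item[(a)] for $(\mu,\Omega)$ or for $(\beta_0,\beta_1,\mu_x,\Sigma_x,\Sigma_e)$, if $S_{11}\le(n-1)/n$;
\item[(b)] for $\mu$ and the Cholesky factor, if $S_{11}<(n-1)/(2n)$;
\item[(c)] for $\mu$ and the log-Cholesky parameters, if $S_{11}<1/n$.
\end{itemize}

\head{Proof:} See the Appendix.
\medskip

Each event has positive probability at every parameter value. The first has probability above $1/2$ when $\Sigma_x$ is small enough, whereas the other two are rare for large $n$. On all three, $S-I$ is not positive definite and the MLE of $\Omega$ is singular. The information for $\Omega^{1/2}$ is then singular at the MLE, so the bias-corrected estimator of $\Omega^{1/2}$ is undefined. The bias-reduced estimate of the same parameter exists by Theorem 4.2.

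\section{Concluding remarks}\label{conclusion}

In the models studied here, bias reduction on the standard deviation scale does for singular fits what it does for separation in logistic regression. It supplies an interior estimate, with no tuning constant, in samples for which maximum likelihood and bias correction do not.

We have not proved that the root is unique, nor that a particular algorithm finds it. The estimator depends on the basis chosen for the random effects, although the theorems hold in every basis. Theorem 3.1 does not cover clusters with rank-deficient $Z_i$, non-normal errors with unequal cluster sizes, or nonlinear means. Theorem 4.1 does not cover correlated random effects on several crossed factors.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three known results.

\begin{itemize}
\item[(F1)] The real exponential field is o-minimal (Wilkie 1996). The following are standard consequences (van den Dries 1998). If a definable function $\ell$ is unbounded below on a definable set, that set contains a definable $C^1$ curve, defined for large $t$, on which $\ell=-t$. Every definable function $\varphi(t)$ has a limit in $[-\infty,\infty]$, and so does $\varphi'(t)$. Hence $\lim\varphi'(t)=\lim\varphi(t)/t$, and this is zero if $\varphi$ is bounded.
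\item[(F2)] If $\Phi\in C^1(\mathbb R^k)$ tends to $+\infty$ at infinity and has a bounded set of critical points, then $\nabla\Phi$ has Brouwer degree one on large balls (Amann 1982).
\item[(F3)] The minimizer of $x^\top Dx$ over a fixed affine subspace stays bounded as $D$ ranges over the positive definite diagonal matrices (Stewart 1989; Todd 1990).
\end{itemize}

\noindent The use of a definable curve to exclude critical points at infinity is a known device in real algebraic geometry; see Kurdyka et al. (2000).

A direction for $\eta$ is a pair $h=(h_\Omega,h_\sigma)$, with $h_\sigma=0$ when $\sigma$ is known. We write $h\succeq0$ if both components are nonnegative definite. Put
\[
h_i=\Sigma_i^{-1/2}(Z_ih_\Omega Z_i^\top+h_\sigma R_i)\Sigma_i^{-1/2},\qquad H_i=\Sigma_i^{-1/2}X_iJ^{-1}X_i^\top\Sigma_i^{-1/2},
\]
where $J=\sum X_i^\top\Sigma_i^{-1}X_i$, so that $\sum\tr H_i=p$. The matrices $d_i$ and $\delta_i$ are defined in the same way as $h_i$. With $\varepsilon_i=\Sigma_i^{-1/2}z_i$, the scores are
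\[
U_\beta=\sum_iv_iX_i^\top\Sigma_i^{-1}z_i,\qquad U(h)=\frac12\sum_i(v_i\varepsilon_i^\top h_i\varepsilon_i-\tr\, h_i).
\]
The parameters $\beta$ and $\eta$ are orthogonal. The information for $\beta$ is a constant multiple of $J$, and the information for $\eta$ is
\[
\langle h,k\rangle=\sum_i\Big\{\frac c2\tr(h_ik_i)+\frac{c-1}4\tr\, h_i\,\tr\, k_i\Big\},
\]
where $c=\E\{u^2v(u)^2\}/\{q(q+2)\}$ under (E) and $c=1$ under (G); see Melo et al. (2018, Section 3). We use this form for arbitrary families $(h_i)$ of symmetric matrices and write $\|h\|_K^2=\langle h,h\rangle$.

Each summand of $\|h\|_K^2$ is the variance of a score. It vanishes only for $h_i=0$, since $uv(u)\equiv q$ is impossible for a density. Thus there are positive constants $c_1$, $c_2$ and $k_0=\{c+(c-1)q/2\}^{-1}$ such that
\begin{equation}\label{norm}
c_1\sum_i\tr\, h_i^2\le\|h\|_K^2\le c_2\sum_i\tr\, h_i^2,\qquad \frac12\sum_i\tr\, h_i=\langle k_0\II,h\rangle ,
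\end{equation}
where $\II$ is the family of identity matrices. Under (G), $c_1=c_2=1/2$ and $k_0=1$. For any linear functional $\mathcal L$ on directions,
\begin{equation}\label{dual}
\E\{\mathcal L(\delta)^2\}=\sup_{h\ne0}\mathcal L(h)^2/\|h\|_K^2 .
\end{equation}
Until the end of the proof of Theorem 3.1, $C$ denotes constants that depend only on $p$, $q$ and $g$. Constants denoted $C'$ may also depend on the design and the sample.

\head{Lemma A.1.} For the parameter $(\beta,\eta)$, the adjustment (\ref{adj}) has no $\beta$ component. Its $\eta$ component is $A=A_1+A_2$, where
\begin{align*}
A_1(h)&=\sum_i\{\rho_1\tr(H_ih_i)+\rho_2\tr H_i\,\tr\, h_i\},\\
A_2(h)&=\sum_i\E\{\rho_3\tr(\delta_i^2h_i)+\rho_4\tr\,\delta_i^2\,\tr\, h_i+\rho_5\tr\,\delta_i\,\tr(\delta_ih_i)+\rho_6(\tr\,\delta_i)^2\tr\, h_i\},
\end{align*}
and the $\rho_j$ depend only on $q$ and $g$. Under (G), $\rho_1=1/2$ and the other $\rho_j$ vanish. In both cases,
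\[
|A_1(h)|+|A_2(h)|\le C\max_i(\tr\, h_i^2)^{1/2}\le C\|h\|_K .
\]

\head{Proof:} By independence, the expectation in (\ref{adj}) is a sum over clusters. By orthogonality, mixed second derivatives in $\beta$ and $\eta$ have weight zero. The other second derivatives are even in $z_i$ and the score for $\beta$ is odd, which proves the first claim.

For the $\eta$ component, recall that $\mu_i$ and $\Sigma_i$ are affine in $(\beta,\eta)$. The integrand is therefore a combination of products of traces, and of quadratic forms in $\varepsilon_i$, of the matrices $h_i$, $H_i$, $\delta_i$ and $\delta_i^2$. Its coefficients depend only on $u_i$. It is linear in $h_i$, and either linear in $H_i$ or quadratic in $\delta_i$. Averaging over the uniform direction of $\varepsilon_i$ gives the stated forms.

Under (G), the $i$th term of $A_1$ is $\frac14\mathrm{Cov}(\varepsilon_i^\top h_i\varepsilon_i,\varepsilon_i^\top H_i\varepsilon_i)=\frac12\tr(H_ih_i)$. Also $A_2=0$, because the expectation of a fixed quadratic function of $y_i$ is affine in $\eta$. This computation applies to every normal model with linear mean and affine covariance, and it gives (\ref{normal}). The final bound follows from $\sum\tr H_i=p$ and $c_1\sum\E(\tr\,\delta_i^2)\le\E\|\delta\|_K^2=\dim\eta$. \hfill$\Box$
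\medskip

By (\ref{change}), Firth's equations for $\theta$ are
\begin{equation}\label{eq}
U_\beta=0,\qquad U(h)+\omega(h)=0\ \mbox{ for all }h,\qquad\mbox{where }\ \omega(h)=A(h)+\langle d,h\rangle .
\end{equation}
The form $\omega$ involves neither $\beta$ nor the responses. It is semialgebraic in $\eta$, and it is unchanged when $\eta$ and $h$ are multiplied by the same positive number. By (\ref{drift}), $d\succeq0$.

Choose a nonsingular $G_i$ whose first $r$ rows are $T_iZ_i^\top R_i^{-1}$ and whose other rows annihilate $Z_i$ and are orthonormal for $R_i$. Then
\begin{equation}\label{block}
G_i(Z_ih_\Omega Z_i^\top+h_\sigma R_i)G_i^\top=\diag(h_\Omega+h_\sigma T_i,\ h_\sigma I_{q_i-r}).
\end{equation}
Write $\Gamma=\Omega/\sigma^2=O\,\diag(\lambda)\,O^\top$, with $O$ orthogonal and $\lambda_1\ge\cdots\ge\lambda_r$. Put
\[
s_j=\lambda_j^{-1/2},\qquad w_{jl}=\frac{s_j}{s_j+s_l},\qquad \widetilde h=\diag(s)\,O^\top h_\Omega O\,\diag(s).
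\]
At $\sigma=1$, define the symmetric matrix $F$ by
\[
A_2(h)+\langle d,h\rangle=\tr(F\widetilde h)\qquad\mbox{for all directions with }h_\sigma=0 .
\]

\head{Lemma A.2.} If $\sigma$ is unknown, assume $N>nr$. On any set on which $\lambda_r$ is bounded away from zero, $F$ is bounded and
\begin{equation}\label{off}
|F_{jk}|\le C's_js_k\qquad(j\ne k).
\end{equation}
If, in addition, $(s,O,w)$ converges and $s_j\to0$, then
\begin{equation}\label{dia}
F_{jj}\le\begin{cases}\frac14+\frac12\sum_{l\ne j}w_{jl}^2+o(1)&\mbox{under (G)},\\[2pt]
C+\frac{c-1}4\sum_i\tr\, d_i+o(1)&\mbox{under (E)}.\end{cases}
\end{equation}

\head{Proof:} Let $\widetilde T_i=\diag(s)O^\top T_iO\,\diag(s)$. By (\ref{block}), up to an orthogonal conjugation that does not depend on $h$,
\begin{equation}\label{ext}
h_i=\diag\big\{(I+\widetilde T_i)^{-1/2}(\widetilde h+h_\sigma\widetilde T_i)(I+\widetilde T_i)^{-1/2},\ h_\sigma I\big\}.
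\end{equation}
The right side is smooth in $(s,O)$ for \emph{all} $s\in\mathbb R^r$, including zero and negative entries. The map from $(\widetilde h,h_\sigma)$ to the family $(h_i)$ remains injective there. So the information in these coordinates, the covariance of $(\widetilde\delta,\delta_\sigma)$ and the form $A_2$ extend smoothly to all $s$.

In the basis $O$ we have $\Delta_{jl}=\widetilde\delta_{jl}/(s_j+s_l)$, and hence
\begin{equation}\label{dtilde}
\widetilde d_{jk}=\sum_lw_{jl}w_{kl}\,\E(\widetilde\delta_{jl}\widetilde\delta_{kl}).
\end{equation}
Regard the $w_{jl}$ in (\ref{dtilde}) as free variables in $[0,1]$. Then $F$ is a smooth function of $(s,O,w)$, and it is bounded for bounded $s$.

Let $\mathcal R_j$ be the reflection of the $j$th coordinate. Replacing $(s,\widetilde h)$ by $(\mathcal R_js,\mathcal R_j\widetilde h\mathcal R_j)$ conjugates the first block of (\ref{ext}) by $\mathcal R_j$, and this preserves all traces. By (\ref{dtilde}), $\widetilde d$ is also conjugated by $\mathcal R_j$, while $d_\sigma$ is unchanged. Therefore
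\[
F(\mathcal R_js,O,w)=\mathcal R_jF(s,O,w)\mathcal R_j .
\]
For $j\ne k$, the smooth function $F_{jk}$ is thus odd in $s_j$ and odd in $s_k$. This proves (\ref{off}).

For (\ref{dia}) it is enough, by continuity, to work at the limit point. There $w_{jl}=0$ unless $s_l=0$. If $s_j=s_l=0$, then (\ref{ext}) gives $(h_i)_{jl}=\widetilde h_{jl}$ for every $h$ and $i$. By (\ref{norm}) and (\ref{dual}), $\E\widetilde\delta_{jj}^{\,2}\le1/(c_1n)$, and $\E\widetilde\delta_{jl}^{\,2}\le1/(2c_1n)$ for such $l\neq j$. Since $w_{jj}=1/2$,
\[
c_1n\,\widetilde d_{jj}\le\frac14+\frac12\sum_{l\ne j}w_{jl}^2 .
\]
Now let $\widetilde h$ be the projector on the $j$th coordinate and $h_\sigma=0$. Every $h_i$ is then this same projector, so
\[
F_{jj}=A_2(h)+\frac{nc}2\,\widetilde d_{jj}+\frac{c-1}4\sum_i\tr\, d_i .
\]
Lemma A.1 completes the proof. \hfill$\Box$

\head{Proof of Theorem 3.1:} Let $\omega_0(h)=\tr(\Omega^{-1}h_\Omega)/(4r)$, the differential of $(4r)^{-1}\log|\Omega|$. Put $\omega_\tau=\tau\omega+(1-\tau)\omega_0$ for $0\le\tau\le1$. Let $\mathcal S$ be the set of $(\tau,\beta,\eta)$, with $\Omega\succ0$ and $\sigma>0$, that solve (\ref{eq}) with $\omega_\tau$ in place of $\omega$. We show that $\mathcal S$ is compact and then compute a degree.

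\step{Step 1: the size of $d$.} Since $v_i\ge0$, at every point of $\mathcal S$,
\begin{equation}\label{basic}
\omega_\tau(h)\le\frac12\sum_i\tr\, h_i=\langle k_0\II,h\rangle\qquad\mbox{for all }h\succeq0 .
\end{equation}
Take $h=\tau d$. As $\omega_0(d)\ge0$, Lemma A.1 gives
\begin{equation}\label{quad}
\|\tau d\|_K^2\le\langle k_0\II,\tau d\rangle+C\|\tau d\|_K .
\end{equation}
Under (G) we may take $C=0$ here, because $A(d)\ge0$. Since $\|k_0\II\|_K^2=k_0N/2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{dsize}
\|\tau d\|_K\le(k_0N/2)^{1/2}+C,\qquad 0\le\tau\sum_i\tr\, d_i\le k_0N+CN^{1/2}.
\end{equation}

\step{Step 2: a lower bound for $\Gamma$.} Inequality (\ref{basic}) is scale invariant, so we may take $\sigma=1$. Let $x$ be a unit eigenvector for $\lambda_r$, and let $h^x=(xx^\top,0)$. By (\ref{block}), $\|h^x\|_K^2\le c_2n/(\lambda_r+t_-)^2$. Using $x^\top\delta_\Omega x=2\lambda_r^{1/2}x^\top\Delta x$ and (\ref{dual}), we get
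\[
x^\top d_\Omega x\ge\frac{\E(x^\top\delta_\Omega x)^2}{4\lambda_r}\ge\frac{(\lambda_r+t_-)^2}{4c_2n\lambda_r}.
\]
Let $d^0=(d_\Omega,0)$, so that $0\preceq d_i^0\preceq d_i$. By (\ref{block}), the largest eigenvalue of $d^0_i$ is at least $x^\top d_\Omega x/(\lambda_r+t_+)$. Hence
\begin{equation}\label{low}
\frac1n\sum_i\tr\, d_i^2\ge\frac1n\sum_i\tr\,(d^0_i)^2\ge\Big(\frac{t_-^2}{4c_2n\lambda_rt_+}\Big)^2 .
\end{equation}
For $\tau\ge1/2$, (\ref{dsize}) and (\ref{low}) give $\lambda_r\ge1/C'$. For $\tau\le1/2$, the same conclusion follows from (\ref{basic}) with $h=h^x$. Indeed, $\omega_0(h^x)=1/(4r\lambda_r)$, and all the other terms are bounded by Lemma A.1 and (\ref{dsize}).

At $\tau=1$, (\ref{dsize}) and (\ref{low}) prove (\ref{floor}) under (E). Under (G), apply (\ref{basic}) to $h=d^0$:
\[
\sum_i\tr\,(d_i^0)^2\le\sum_i\tr(d_id_i^0)\le\sum_i\tr\, d^0_i\le\Big\{nr\sum_i\tr\,(d^0_i)^2\Big\}^{1/2}.
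\]
The middle term of (\ref{low}) is thus at most $r$, which gives (\ref{floor}) with $c_0=1/(2\sqrt r)$.

\step{Step 3: the scale direction, when $\sigma$ is unknown.} The direction $h=\eta$ has $h_i=I$. Let $m=N-nr$ and $\chi=k_0\II-\tau d$. By (\ref{quad}),
\[
\frac N2-\langle\tau d,\II\rangle=\langle\chi,\II\rangle=\frac{\|\chi\|_K^2+\langle\chi,\tau d\rangle}{k_0}\ge\frac{\|\chi\|_K^2-C\|\tau d\|_K}{k_0}.
\]
By (\ref{block}), $m$ of the eigenvalues of $d_1,\ldots,d_n$ equal $d_\sigma/\sigma^2$. By (\ref{dual}), this number is at most $1/(4c_1m)$.

Under (G) it follows that
\[
\|\chi\|_K^2\ge\frac m2\Big(1-\frac1{2m}\Big)^2=\frac{m-1}2+\frac1{8m}.
\]
Also $A(\eta)=p/2\le(m-1)/2$ and $\omega_0(\eta)=1/4\le p/2$. Under (E) we have $m\ge n$, so $\|\chi\|_K^2\ge n/C$ for large $n$, while the remaining terms are at most $Cn^{1/2}$. In both cases, with $n_0$ large enough,
\begin{equation}\label{scale}
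-C\le\omega_\tau(\eta)\le\frac N2-\frac1{8m}\qquad\mbox{on }\mathcal S .
\end{equation}
The lower bound holds because $\langle d,\II\rangle\ge0$. The equation in the direction $\eta$ now gives
\begin{equation}\label{vu}
\sum_iv_iu_i\le N+C .
\end{equation}

Let $b_i(\beta)$ be the squared length of the last $q_i-r$ coordinates of $G_iz_i$. Then $u_i\ge b_i(\beta)/\sigma^2$. Under (G), exclude the samples for which $\min_\beta\sum_ib_i(\beta)=0$. They form a proper subspace, since $m>p$. For any other sample, (\ref{vu}) gives $\sigma^2\ge1/C'$.

Under (E), exclude the samples for which the corresponding minimum over some $p+1$ clusters is zero. They form finitely many proper subspaces, since $q>r$. For any other sample and every $\beta$, at least $n-p$ clusters have $u_i\ge1/(C'\sigma^2)$. Fix $\gamma>q$ such that $uv(u)\ge\gamma$ for large $u$, and choose $n_0$ so that $(n-p)\gamma>nq+C$. Then (\ref{vu}) again gives $\sigma^2\ge1/C'$.

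\step{Step 4: no solutions escape to infinity.} Suppose that $\ell$ is unbounded below on $\mathcal S$. By (F1), there is a definable $C^1$ curve $t\mapsto(\tau,\beta,\sigma^2,\lambda,O)$ of solutions on which $\ell=-t$. Primes on functions now denote derivatives in $t$. Since $g$ is bounded, (\ref{block}) gives
\begin{equation}\label{lik}
\ell\le C'-\frac N2\log\sigma^2-\frac n2\log|I+\Gamma| .
\end{equation}
Let $a_0=\lim(\log\sigma^2)'$, $a_j=\lim(\log\lambda_j)'$ and $a=a_1+\cdots+a_r$. By (F1), Steps 2 and 3, and (\ref{lik}), these limits are nonnegative and
\begin{equation}\label{budget}
\frac N2a_0+\frac n2a\le1 .
\end{equation}
On the other hand, the equations and $\ell'=-1$ imply
\begin{equation}\label{one}
1=\omega_\tau(\eta')=(\log\sigma^2)'\,\omega_\tau(\eta)+\omega_\tau(h).
\end{equation}
In the last term $h=(\Gamma',0)$, and by scale invariance the form is evaluated at $(\Gamma,1)$. The first term on the right is absent when $\sigma$ is known. We bound each part of $\omega_\tau(h)$.

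First, $\omega_0(h)\to a/(4r)$. Second,
\[
A_1(h)=-\rho_1(\log|J|)'+\rho_2\sum_i\tr H_i\,(\log|\Gamma+T_i|)' .
\]
Since $R_i\preceq\Sigma_i\preceq(1+\lambda_1/t_-)R_i$, the limit of $-(\log|J|)'$ lies in $[0,pa]$. Since $\log|\Gamma+T_i|-\log|\Gamma|$ is bounded, $(\log|\Gamma+T_i|)'\to a$. So $\lim A_1(h)$ is at most $pa/2$ under (G), and at most $Ca$ under (E).

Third, consider $\tr(F\widetilde h)$. We have $\widetilde h_{jj}\to a_j$ and, for $j\ne k$,
\[
\widetilde h_{jk}=(O^\top O')_{jk}(\lambda_k-\lambda_j)s_js_k .
\]
These off-diagonal entries may be unbounded. However, $O'\to0$ by (F1), so (\ref{off}) gives
\[
|F_{jk}\widetilde h_{jk}|\le C'\|O'\|\,|\lambda_j^{-1}-\lambda_k^{-1}|\to0 .
\]
Hence $\tr(F\widetilde h)\to\sum_ja_j\lim F_{jj}$. The bounded functions $\tau$, $s$, $O$ and $w$ converge, and (\ref{dia}) applies whenever $a_j>0$.

Under (G), note that $w_{jl}+w_{lj}=1$, and that $w_{jl}\to0$ if $a_j>a_l$. In the limit, therefore,
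\[
a_jw_{jl}^2+a_lw_{lj}^2\le\min(a_j,a_l)\le(a_j+a_l)/2 .
\]
Summing over pairs gives $\lim\tr(F\widetilde h)\le ra/4$. By assumption, $p/2+r/4<n/2$.

Under (E), (\ref{dsize}) gives $\lim\tau F_{jj}\le bn+Cn^{1/2}$ when $a_j>0$, where
\[
b=\max\{0,(c-1)k_0q/4\}=\max\{0,(1-ck_0)/2\}<1/2 .
\]

In both cases, increasing $n_0$ if necessary, $\lim\omega_\tau(h)\le b^*a$ for some $b^*<n/2$. By (\ref{scale}) and (\ref{budget}), the right side of (\ref{one}) then has a limit below one, a contradiction.

So $\ell$ is bounded below on $\mathcal S$. By (\ref{lik}) and Steps 2 and 3, $\eta$ stays in a compact subset of its open domain. Then $\beta$ is bounded, because $g(u)\to0$ as $u\to\infty$ and $X$ has rank $p$. The equations are continuous, so $\mathcal S$ is compact.

\step{Step 5: the degree.} At $\tau=0$ the solutions are the critical points of $\ell_0=\ell+(4r)^{-1}\log|\Omega|$. We have
\[
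\ell_0\le C'+\Big\{\frac{\log|\Gamma|}{4r}-\frac n2\log|I+\Gamma|\Big\}+\Big(\frac14-\frac N2\Big)\log\sigma^2+\sum_i\log g(u_i).
\]
The term in braces tends to $-\infty$ when $\Gamma$ leaves the compact sets of positive definite matrices. The last sum is bounded above. As $\sigma\to0$, it is at most $C'-1/(C'\sigma^2)$ under (G). Under (E) it is at most $C'+\frac12\gamma(n-p)\log\sigma^2$, and $\gamma(n-p)>N$. Together with the argument for $\beta$ in Step 4, this shows that $\ell_0$ has compact superlevel sets.

The coordinates $(\beta,\log\Omega,\log\sigma^2)$ identify the parameter space with a Euclidean space. In these coordinates the left sides of the equations form a continuous homotopy of vector fields, whose zeros lie in a fixed ball. By (F2), the degree on a larger ball is $\pm1$ at $\tau=0$. It is therefore nonzero at $\tau=1$, and $U^*$ has a root. \hfill$\Box$

\head{Proof of Theorem 4.1:} Let $\eta_k=\sigma_k^2$, and let $Q$ be the inverse information for $\eta$. Let $D_k$ minimize $\tr(D\Sigma D\Sigma)$ among the symmetric matrices with $\tr(DZ_lZ_l^\top)=1_{\{l=k\}}$ for all $l$, as in Rao (1971). Then $D_k=\frac12\Sigma^{-1}\Sigma(Q_{\cdot k})\Sigma^{-1}$, where $Q_{\cdot k}$ is the $k$th column of $Q$, and the minimum is $Q_{kk}/2$. With $z$ the generalized least squares residual, (\ref{normal}) reads $\eta=\Psi(\eta)$, where
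\[
\Psi_k(\eta)=z^\top D_kz+\tr(D_kXJ^{-1}X^\top)+\frac{Q_{kk}}{4\eta_k}.
\]

The first term is bounded in $\eta$, by two applications of (F3). The matrix $D_k$ minimizes $\sum_{j,l}\eta_j\eta_l\|Z_j^\top DZ_l\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm, and $Z_L^\top DZ_L=D$. The residual is $z=\sum Z_lb_l$, where the $b_l$ minimize $\sum|b_l|^2/\eta_l$ subject to $y-\sum Z_lb_l$ lying in the column space of $X$. The second term is at most $(pQ_{kk}/2)^{1/2}$ in absolute value, by the Cauchy--Schwarz inequality.

Let $\mathbf 1$ be the vector of ones. We show that the positive solutions of $\eta=\tau\Psi(\eta)+(1-\tau)\mathbf 1$, for $0\le\tau\le1$, lie in a compact subset of $(0,\infty)^L$. The map $\eta-\Psi(\eta)$ then has the same degree as $\eta-\mathbf 1$ on a large box, and so it has a zero.

Let $\Pi_k$ project on the orthogonal complement of the columns of $Z_1,\ldots,Z_{k-1}$. Put $D_k^0=(\Pi_kZ_kZ_k^\top\Pi_k)^+/m_k$, where $+$ denotes the Moore--Penrose inverse. Then $D_k^0Z_j=0$ for $j<k$, and $m_kZ_k^\top D_k^0Z_k$ is a projector of rank $m_k$. Subtracting from $D^0_k$ a fixed combination of the $D_l^0$ with $l>k$ gives a matrix that satisfies the constraints defining $D_k$.

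If $\eta_l$ is bounded for all $l>k$, this matrix shows that $Q_{kk}/2\le\eta_k^2/m_k+O(\eta_k)$ as $\eta_k\to\infty$. Hence
\[
\Psi_k(\eta)\le\Big\{\Big(\frac p{m_k}\Big)^{1/2}+\frac1{2m_k}\Big\}\eta_k+O(1).
\]
The factor in braces is below one because $p\le m_k-1$. By backward induction from $k=L$, every $\eta_k$ is bounded above.

For the lower bounds, note that $\sum_k\tr(\Sigma^{-1}Z_kZ_k^\top)D_k=\Sigma^{-1}$. Multiply the $k$th equation by $\tr(\Sigma^{-1}Z_kZ_k^\top)$ and sum over $k$. This gives
\[
N\ge\tau z^\top\Sigma^{-1}z+(1-\tau)\tr\,\Sigma^{-1}\ge\{\tau\,\mathrm{RSS}+(1-\tau)m_L\}/\eta_L ,
\]
where $\mathrm{RSS}>0$ is the squared distance from $y$ to the column space of $(X,Z_1,\ldots,Z_{L-1})$. So $\eta_L$ is bounded away from zero, and $\Sigma$ stays in a compact set of positive definite matrices. It follows that $\Psi_k\ge1/(C'\eta_k)-C'$. For small $\eta_k$ the right side of the $k$th equation is then at least one, which is impossible. \hfill$\Box$

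\head{Proof of Theorem 4.2:} We begin with two bounds that hold for model (\ref{eiv}) whenever all $v_i>0$. Let $M_i=(\Omega+T_i)^{-1}$. The location equation $\sum v_iM_iz_i=0$ says that $\mu$ is a weighted least squares estimate. Hence
\[
\sum_iv_iz_i^\top M_iz_i\le\sum_iv_iy_i^\top M_iy_i\le t_-^{-1}\max_i|y_i|^2\sum_iv_i .
\]
Multiplying the location equation by $\Omega$ gives $\sum v_iz_i=\sum v_iT_iM_iz_i$. Moreover, $|T_iM_iz_i|^2\le t_+z_i^\top M_iz_i$. By Jensen's inequality,
\begin{equation}\label{mu}
|\mu|\le\{1+(t_+/t_-)^{1/2}\}\max_i|y_i| .
\end{equation}

Next, let $x$ be a unit eigenvector for $\lambda_1$, and take $h=\lambda_1xx^\top$. Then
\begin{equation}\label{Mx}
\lambda_1M_ix=x-M_iT_ix,\qquad 1-t_+/\lambda_1\le\tr\, h_i\le1 .
\end{equation}
In particular $|\lambda_1M_ix|\le1+t_+/t_-$, and so
\begin{equation}\label{top}
U(h)\le-\frac n2+\frac1{2\lambda_1}\sum_i\{t_++(1+t_+/t_-)^2v_i|z_i|^2\}.
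\end{equation}

Now let the errors be normal and $n>(r+5)/4$. Steps 1, 2 and 5 of the proof of Theorem 3.1 need no condition on $n$ when $\sigma$ is known. By (\ref{mu}), it remains to bound $\lambda_1$ on $\mathcal S$.

Suppose that $\lambda_1\to\infty$ along a sequence in $\mathcal S$, and pass to a subsequence on which $(\tau,s,O,w)$ converges. By (\ref{top}), $\limsup U(h)\le-n/2$. With $\widetilde M_i=(I+\widetilde T_i)^{-1}$, the number $2A(h)$ is the $(1,1)$ entry of $\sum_i\widetilde M_i(\sum_k\widetilde M_k)^{-1}\widetilde M_i$. It tends to one because $s_1\to0$. Since $w_{1l}\le1/2$, (\ref{dia}) gives $\lim\langle d,h\rangle\le(r+1)/8$. Finally, $\omega_0(h)\le1/4$. So $\limsup\omega_\tau(h)\le(r+5)/8<n/2$, which contradicts $U(h)+\omega_\tau(h)=0$.

For the converse, let $T_i=I$. At the smallest eigenvalue, (\ref{dbal}) gives $d_{rr}>(1+\lambda_r)(r+1)/(4n)$. Since $S\succeq0$, equation (\ref{balanced}) forces $n-1>(r+1)/4$. \hfill$\Box$

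\head{Proof of Theorem 4.3:} Existence follows from Theorem 3.1. Constants $C$ may now depend on $t_-$ and $t_+$, but not on $n$ or the sample. Let $(\mu,\Omega)$ be a root, and let $(\mu_0,\Omega_0)$, or $\theta_0$, be the true value.

Put $V=I+\Omega$ and $W=V^{-1/2}$. Each $M_i$ lies between two fixed multiples of $V^{-1}$, so $\|h\|_K^2$ lies between two fixed multiples of $n\|WhW\|_F^2$. By (\ref{dsize}), $d\preceq CV$. By (\ref{dual}), $\E\delta_{jl}^2\le C(1+\lambda_j)(1+\lambda_l)/n$ in an eigenbasis of $\Omega$. Therefore
\begin{equation}\label{djj}
d_{jj}=\sum_l\frac{\E\delta_{jl}^2}{(\sqrt{\lambda_j}+\sqrt{\lambda_l})^2}\le\frac{C(1+\lambda_j)^2}{n\lambda_j}.
\end{equation}

\step{Part (a).} In view of (\ref{floor}) and (\ref{mu}), we need only bound $\lambda_1$, and we may assume $\lambda_1\ge1$. Take $h=\lambda_1xx^\top$ as before. By (\ref{Mx}), (\ref{djj}) and $d\preceq CV$,
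\[
\tr(d_ih_i)=\lambda_1^{-1}|d^{1/2}(x-M_iT_ix)|^2\le C/n+C/\lambda_1 .
\]
For both distributions $v$ is bounded and $c\le1$; for the Student $t$, $c=(\nu+r)/(\nu+r+2)$. Thus $\langle d,h\rangle\le C+Cn/\lambda_1$. Also $|A(h)|\le C$. With (\ref{mu}) and (\ref{top}), we obtain
\[
0=U(h)+\omega(h)\le-\frac n2+C+\frac{Cn}{\lambda_1}\big(1+\max_i|y_i|^2\big).
\]
This proves (a) for $n\ge4C$.

\step{Part (b).} The set of roots is equivariant under translations, so let $\mu_0=0$. Equation (\ref{normal}) can be written as
\begin{equation}\label{centre}
\langle\Omega-d-\Omega_0,h\rangle=\frac12\sum_i\tr\{M_ihM_i(z_iz_i^\top-\Omega_0-T_i+J^{-1})\}.
\end{equation}
Let $P_i=\{I+W(T_i-I)W\}^{-1}$. Then $M_i=WP_iW$ and $W\mu=(\sum P_i)^{-1}\sum P_iWy_i$. As functions of $W$, the $P_i$ have uniformly bounded derivatives of each order on a fixed neighborhood of the compact set $0\preceq W\preceq I$. Let $\xi$ be the supremum over this set of the norms of the three centered averages
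\[
\frac1n\sum_iP_iWy_i,\qquad\frac1n\sum_iP_i\otimes P_iWy_i,\qquad\frac1n\sum_iP_iW(y_iy_i^\top-\Omega_0-T_i)WP_i .
\]
The Sobolev embedding bounds $\xi$ by integrals in $W$ of finitely many derivatives of these averages. Rosenthal's inequality then gives $\E\xi^k=O(n^{-k/2})$ for every $k$, uniformly for bounded $\Omega_0$. The same holds for $\zeta=\xi+\xi^2+n^{-1/2}$.

We have $|W\mu|\le C\xi$. Expanding $z_i=y_i-\mu$ in (\ref{centre}) gives
\[
\|W(\Omega-d-\Omega_0)W\|_F\le C\zeta .
\]
Take the inner product of the matrix on the left with $\bar d=WdW$. Since $d$ and $\Omega_0$ are nonnegative definite, (\ref{djj}) gives
\[
\|\bar d\|_F^2\le\tr(\bar d\,W\Omega W)+C\zeta\|\bar d\|_F\le C/n+C\zeta\|\bar d\|_F .
\]
So $\|\bar d\|_F\le C\zeta$, and $\|W(\Omega-\Omega_0)W\|_F\le C\zeta$ for every root. When $C\zeta\le1/2$, this implies $V\preceq2(I+\Omega_0)$, and hence $|\mu|+\|\Omega-\Omega_0\|=O(\zeta)$. The complementary event has probability $O(n^{-k})$ for every $k$. Part (a) and H\"older's inequality show that its contribution is negligible.

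\step{Part (c).} Fix a small closed ball in $\Theta$ about $\theta_0$, and let $\ell_i$ be the log-density of $Y_i$. On this ball the derivatives of $\ell_i$ of orders one to five are $O(1+|y_i|^2)$ for normal errors, and bounded for Student $t$ errors. The matrix $K/n$ is uniformly positive definite. The adjustment and its derivatives are bounded uniformly in $n$.

Let $\bar x$ collect the centered averages of the derivatives of the $\ell_i$ of orders one to four at $\theta_0$. Then $\E\bar x=0$ and $\E|\bar x|^k=O(n^{-k/2})$, and the third moments of $\bar x$ are $O(n^{-2})$.

Outside an event of probability $O(n^{-k})$ for every $k$, we have $|\bar x|\le n^{-1/4}$, and the derivatives of $U^*/n$ up to order four are bounded on the ball. If the ball is small enough, the contraction principle gives a unique root $\bar\theta$ in it, with $\bar\theta-\theta_0=O(|\bar x|+n^{-1})$. Taylor expansion and successive substitution give
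\[
\bar\theta-\theta_0=\mathcal P(\bar x,n^{-1})+O\{(|\bar x|+n^{-1})^4\},
\]
where $\mathcal P$ is a cubic polynomial with bounded coefficients and no constant term.

The terms of $\mathcal P$ that are linear in $\bar x$ have mean zero. The pure quadratic term in $\bar x$ has mean $B(\theta_0)$, which is the calculation of Cox and Snell (1968). The pure linear term in $n^{-1}$ is $-B(\theta_0)$, by the definition of $U^*$. Every other term has mean $O(n^{-2})$.

Finally, $\widehat\theta_{BR}=\bar\theta$ outside an event of probability $O(n^{-k})$ for every $k$. This follows from (b) for normal errors, and from the choice of the root nearest to $\theta^*$ for Student $t$ errors. Fix $\alpha>1$, with $\alpha<\nu$ in the Student $t$ case. By (a), $\E|\widehat\theta_{BR}|^\alpha=O(n)$. By H\"older's inequality, the excluded events contribute $O(n^{-2})$ to the expectations of $\widehat\theta_{BR}$ and $\mathcal P$. \hfill$\Box$

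\head{Proof of Corollary 4.1:} Since $\widehat\beta_1\widehat\Omega_{11}\widehat\beta_1^\top\preceq\widehat\Omega_{22}$, Theorem 4.3(a) gives
\[
\|\widehat\beta_1\|\le\|\widehat\Omega\|^{1/2}\|\widehat\Omega^{-1}\|^{1/2}\le Cn^{1/2}\big(1+\max_i|y_i|\big).
\]
This proves the first claim. Likewise, $\psi$, $\psi''$ and $K^{-1}$ are bounded by polynomials in $|\mu|$, $\|\Omega\|$ and $\|\Omega^{-1}\|$. At a root they are therefore bounded by polynomials in $n$ and $\max|y_i|$. For normal errors all moments are thus finite, and the events excluded in the proof of Theorem 4.3(c) remain negligible.

Substituting the expansion of $\bar\theta$ gives $\E\psi(\widehat\theta_{BR})=\psi+\frac12\tr(\psi''K^{-1})+O(n^{-2})$, with the right side evaluated at $\theta_0$. The function $n\,\tr(\psi''K^{-1})$ has bounded derivatives near $\theta_0$. So the subtracted term has expectation $\frac12\tr(\psi''K^{-1})+O(n^{-2})$, and the claim follows. \hfill$\Box$

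\head{Proof of Theorem 5.1:} Let $V=I+\Omega$. When $\mu$ is kept as a parameter, (\ref{change}) gives (\ref{balanced}) with the term $d$ of the chosen parameterization. Here
\[
\mathrm{Cov}(\delta_{jk},\delta_{lm})=(V_{jl}V_{km}+V_{jm}V_{kl})/n .
\]

\step{Part (a).} In both parameterizations the first element of $\mu$ and the element $\Omega_{11}$ are coordinates, so the corresponding components of $d$ vanish. The location equation shows that the first element of $\bar y-\mu$ is zero. The $(1,1)$ equation for $\Omega$ is then $S_{11}=(n-1)V_{11}/n$, and $V_{11}>1$.

\step{Part (b).} Write $\Omega=LL^\top$ with $L=\left(\begin{smallmatrix}a&0\\ b&k\end{smallmatrix}\right)$ and $a,k>0$. Let dots denote derivatives in the direction $\delta$. Put $x=(-ab/V_{11},1)^\top$ and $V_x=x^\top Vx$, and note that $V_{11}=1+a^2$ and $(Vx)_1=0$. The variables
\[
\delta_{11}=2a\dot a,\qquad(\delta x)_1=a\,(x^\top\dot L)_1+b\dot a/V_{11}
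\]
are therefore uncorrelated, with variances $2V_{11}^2/n$ and $V_{11}V_x/n$. For the Cholesky factor $d=\E(\dot L\dot L^\top)$, and so
\begin{equation}\label{chol}
d_{11}=\E\dot a^2=\frac{V_{11}^2}{2na^2},\qquad x^\top d\,x=\frac{V_{11}V_x}{na^2}+\frac{b^2\,\E\dot a^2}{a^2V_{11}^2}+\E\dot k^2 .
\end{equation}
Equation (\ref{balanced}) implies $x^\top d\,x\le(n-1)V_x/n$, and hence $V_{11}/a^2\le n-1$. Then
\[
S_{11}=\frac{V_{11}}n\Big(n-1-\frac{V_{11}}{2a^2}\Big)\ge\frac{n-1}{2n}.
\]

\step{Part (c).} Taking logarithms of $a$ and $k$ adds to $d$ the expectation of
\[
\begin{pmatrix}\dot a^2&b\dot a^2/(2a)\\ b\dot a^2/(2a)&\dot k^2\end{pmatrix}.
\]
By (\ref{balanced}) and (\ref{chol}), we now have
\[
S_{11}=\frac{V_{11}}n\Big(n-1-\frac{V_{11}}{a^2}\Big),\qquad x^\top d\,x=\frac{V_{11}V_x}{na^2}+\Big(\frac1{a^2}-1\Big)\frac{b^2\,\E\dot a^2}{V_{11}^2}+2\E\dot k^2 .
\]
It suffices to show that $V_{11}/a^2\le n-2$. If $a>1$, this holds because $V_{11}/a^2<2$ and $n\ge4$.

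Suppose that $a\le1$, and put $x_0=(-b/a,1)^\top$. Then $2k\dot k=x_0^\top\delta x_0$ and $x_0^\top Vx_0\ge\max(k^2,V_x)$. Hence $2\E\dot k^2=(x_0^\top Vx_0)^2/(nk^2)\ge V_x/n$. The inequality $x^\top d\,x\le(n-1)V_x/n$ now gives $V_{11}/a^2+1\le n-1$, as required. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amann, H. (1982). A note on degree theory for gradient mappings. {\it Proc. Amer. Math. Soc.} 85, 591--595.

Chung, Y., Gelman, A., Rabe-Hesketh, S., Liu, J. and Dorie, V. (2015). Weakly informative prior for point estimation of covariance matrices in hierarchical models. {\it J. Educ. Behav. Stat.} 40, 136--157.

Chung, Y., Rabe-Hesketh, S., Dorie, V., Gelman, A. and Liu, J. (2013). A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. {\it Psychometrika} 78, 685--709.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. {\it J. Roy. Statist. Soc. B} 30, 248--275.

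van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika} 80, 27--38.

Fuller, W. A. (1987). {\it Measurement Error Models}. Wiley.

Heinze, G. and Schemper, M. (2002). A solution to the problem of separation in logistic regression. {\it Stat. Med.} 21, 2409--2419.

Kosmidis, I. and Firth, D. (2009). Bias reduction in exponential family nonlinear models. {\it Biometrika} 96, 793--804.

Kosmidis, I. and Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. {\it Biometrika} 108, 71--82.

Kosmidis, I., Guolo, A. and Varin, C. (2017). Improving the accuracy of likelihood-based inference in meta-analysis and meta-regression. {\it Biometrika} 104, 489--496.

Kurdyka, K., Orro, P. and Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. {\it J. Differential Geom.} 56, 67--92.

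Kyriakou, S., Kosmidis, I. and Sartori, N. (2019). Median bias reduction in random-effects meta-analysis and meta-regression. {\it Stat. Methods Med. Res.} 28, 1622--1636.

Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for solving small area estimation problems. {\it J. Multivariate Anal.} 101, 882--892.

Melo, T. F. N., Ferrari, S. L. P. and Patriota, A. G. (2018). Improved estimation in a general multivariate elliptical model. {\it Braz. J. Probab. Stat.} 32, 44--68. First posted on arXiv in 2015.

Ogawa, M. and Tomo, Y. (2023). Existence of Firth's modified estimates in binomial regression models. arXiv:2304.07484.

Patriota, A. G. and Lemonte, A. J. (2009). Bias correction in a multivariate normal regression model with general parameterization. {\it Statist. Probab. Lett.} 79, 1655--1662.

Pinheiro, J. C. and Bates, D. M. (1996). Unconstrained parametrizations for variance-covariance matrices. {\it Stat. Comput.} 6, 289--296.

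Rao, C. R. (1971). Estimation of variance and covariance components---MINQUE theory. {\it J. Multivariate Anal.} 1, 257--275.

Sterzinger, P. and Kosmidis, I. (2023). Maximum softly-penalized likelihood for mixed effects logistic regression. {\it Stat. Comput.} 33, article 53.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. {\it Linear Algebra Appl.} 112, 189--193.

Todd, M. J. (1990). A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. {\it Oper. Res.} 38, 1006--1018.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.} 9, 1051--1094.

\endgroup

\end{document}
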